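# Abstracting Time in MAXQ Hierarchical Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical reinforcement learning owes much of its compactness to *funnels*, subtasks that lead from many states to few. However, this abstraction breaks down when the objective depends on elapsed time, as it does under discounting or a finite horizon. In this paper we show that it can be restored, for every discount curve and every Lipschitz utility of total cost. The tables grow by a factor that is independent of both the horizon and the number of states, and a model-free algorithm converges to within $\varepsilon$ of the hierarchical optimum. We also obtain a polynomial-time approximation scheme. The factor is polynomial in $1/\varepsilon$ for exponential discounting, and we prove that no other discount curve has this property.

## 1 Introduction

Dietterich [1] gave five conditions under which a MAXQ hierarchy can safely ignore state variables. The condition for funnels lets a parent forget where its child started. He noted that it is of little use under discounting, because the starting state still affects how long the child takes. Hengst [2] repaired the representation for exponential discounting by decomposing the expected discount along with the reward. A second difficulty remains: when time matters, the best way to perform a subtask depends on what must be done afterwards.

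Andre and Russell [3] recover hierarchical optimality by storing the value of each calling context. Marthi, Russell and Andre [4] instead pass exit values from parent to child, and they observe that a clock or a fuel gauge is enough to destroy a funnel. Hahn et al. [5] index Q tables by exit values, with convergence proofs for deterministic models and for undiscounted single-exit models. Others cache subtask policies for a finite set of exit values [6, 7, 8].

The guarantees of these methods do not scale to deep hierarchies with long horizons. The number of calling contexts can be exponential in the depth. With a horizon of $H$ steps, a subtask has $H$ possible finishing times, so a grid of exit values is exponential in $H$. The grid must also be refined as $H$ grows, because its error is charged at every call. Yet a courier with a full day's work needs only a rough sense of the hour, and of how urgent the remaining jobs are, to choose the next street.

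This paper shows that such rough information is enough. We consider hierarchies of depth $d$ in which each subtask has at most $k$ results and cannot influence which one occurs. Suppose that the abstract tables have $K$ entries when time is ignored. For a finite horizon, a discount curve on a finite horizon, or a Lipschitz utility of total cost, we prove that
$$K\,(2d/\varepsilon)^{O(k/\varepsilon^2)}$$
entries suffice to come within $\varepsilon$ of the best policy consistent with the hierarchy. That policy may use the entire state and history. The entries can be learned without a model. Given a model and fixed $k$ and $\varepsilon$, such a policy can be found in polynomial time, even when the horizon and the state space are both exponential. To our knowledge, this is the first approximation scheme for the problem.

We also determine when the overhead can be polynomial in $1/\varepsilon$. This happens exactly for exponential discounting, which is also the time-consistent case of Strotz [9].

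Several of our tools have a history. Bounding a convex value function by simplicial interpolation comes from Lovejoy [10]. Replacing a clock by a coarse random one is familiar in numerical control [11], option pricing [12] and stochastic optimization [13]. Our exploration method descends from $E^3$ [14] and its horizon-free successors [15]. The new observation is that a funnel can exploit randomly rounded exit values only when the coarse clock ticks. The error is then charged per tick, and the number of calls drops out.

## 2 The MAXQ Framework with Time-Dependent Objectives

A task graph is a DAG of subtasks $M_i$ with root $M_0$ and primitive actions at the leaves. It is executed by call and return. Let $\ell_i$ be the number of subtasks on the longest path from $M_0$ to $M_i$, counting both ends, and let $d=\max_i\ell_i$.

We use the abstraction conditions of [1] in the following form, which places no requirement on the durations of subtasks. Subtask $M_i$ sees an abstract state $x$ in a finite set $X_i$ (Subtask Irrelevance). Each terminal $x$ is marked with a *result* $o\in\{1,\dots,k\}$, and the root has a single result. Each nonterminal $x$ has at least one executable child. Whatever the ground state and history, the children behave as follows.

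- A primitive child $a$ has a reward rate $r(x,a)\in[0,1]$, consumes an amount $c(x,a)\in(0,1]$ of a resource, and leads to $x'\sim P(\cdot|x,a)$. The variables relevant to $a$ determine $r$ and $c$ (Leaf Irrelevance).
- A composite child $j$ starts in a nonterminal state $x_j\in X_j$ determined by $x$. If it returns result $o$, the parent continues from a state $e(x,j,o)$.

For each parent and child, $X_i$ is divided into *cells* on which $P(\cdot|x,a)$ and $c(x,a)$, or $e(x,j,\cdot)$, are constant (Result Distribution Irrelevance). Let $K$ be the number of cells plus the number of abstract leaf states. Only states that can occur are counted (Shielding). The ground state space may be exponentially larger than $K$.

We call this a *funnel hierarchy of width $k$* if, for each subtask $j$ and start state $x$, there is a probability distribution $\nu$ on results such that no policy returns $o$ with probability greater than $\nu(o)$. This is automatic when $k=1$. For subtasks that always terminate, it says that the law of the result does not depend on the policy. That is the usual condition under which a subtask may ignore its context in the undiscounted setting [4, 16].

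Let $r_t$ and $c_t$ belong to step $t$. Let $Y_t=c_0+\dots+c_{t-1}$ be the resource used, and let $c_{\min}$ be the least consumption of any action. A *budget objective* consists of a nonincreasing $w:[0,1]\to[0,1]$ and a 1-Lipschitz $u:[0,1]\to[0,1]$. With $W(y)=\int_0^{\min(y,1)}w$, the payoff is
$$J=\sum_t r_t\,[W(Y_{t+1})-W(Y_t)]+u(\min(Y_{\rm end},1)).\tag{1}$$
Here $Y_{\rm end}$ is the total used when the root terminates, or $\infty$ if it never does. A policy is *$\varepsilon$-optimal* if its expected payoff is within $\varepsilon$ of that of every randomized, history-dependent policy that obeys the task graph.

This covers the following criteria.

- **Finite horizon.** With $c=1/H$, $w=1$ and $u=0$, the payoff is the reward of the first $H$ steps divided by $H$.
- **Risk.** With $w=0$, the payoff is an arbitrary Lipschitz utility of the total cost, capped at the budget.
- **Deadlines.** Take a budget of $(1+\sigma)H$ steps and let $u$ be a ramp over the last $\sigma H$ of them. An accuracy of $\varepsilon\sigma/(1+\sigma)$ gives a chance of finishing by $(1+\sigma)H$ that is at least the best chance of finishing by $H$, minus $\varepsilon$.
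- **General discounting.** A *discount curve* is a nonincreasing integrable $w:[0,\infty)\to[0,1]$. At time scale $H$, step $t$ has weight $\int_{t/H}^{(t+1)/H}w$. Choose $T\ge1$ with $\int_T^\infty w\le\varepsilon/2$. Truncating at $T$ and rescaling gives a budget objective, to be solved to accuracy $\varepsilon/(2T)$. The number $T$ does not depend on $H$.

## 3 A Condition for Safe Abstraction of Time

Consider the Taxi task of [1] with noisy moves and a shift that ends at a fixed time. Navigate, Get and Put are funnels of width one. Suppose that Navigate can choose between a reliable route and a risky shortcut. The right choice depends on how long the rest of the job will take. Hence it depends on the passenger's destination, which is a variable that Navigate is supposed to ignore.

We first treat a global variable that seldom changes, continuing the numbering of [1]. Afterwards we turn the clock into such a variable.

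**Condition 6: Slow Variable.** Add to the state a variable $z$ with values in a finite set $Z$. A primitive step now produces a bounded nonnegative reward and a pair $(x',z')$. The expected reward depends on the abstract leaf state and $z$, and the law of $(x',z')$ depends on the cell and $z$. The extra value $z'=\bot$ aborts the episode. It has probability at least $1-\gamma$ at every step, for some $\gamma\in(0,1)$. If the root returns, it receives $u(z)\in[0,1]$.

For an execution of a subtask, let $R$ be the total reward and $\chi$ the number of steps at which $z$ changes, counting an abort. We say that $z$ is *$L$-slow* if, for every subtask and start $(x,z)$, there is a distribution $\nu$ on results such that every policy satisfies
$$E[R]\le1,\qquad E[\chi]\le L,\qquad \Pr(\text{result } o\text{ and }\chi=0)\le\nu(o).$$

In the Taxi task, $z$ could be the condition of the tires. Any move may damage them and every move depends on them, but they change only a few times per shift. The constant $\gamma$ may be arbitrarily close to 1, and it will not appear in the table size.

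A *price* is a vector $q(o,z')\ge0$ of payments for returning with result $o$ and slow value $z'$. An abort is paid nothing. Define
$$F(i,x,z;q)=\sup E[R+q(o,z')],$$
where the supremum is over all ways of executing $M_i$ from $(x,z)$. As a supremum of affine functions, $F$ is convex in $q$. Every call takes at least one step, so at nonterminal $x$ and for $\delta\ge0$,
$$q'\le q+\delta\quad\Longrightarrow\quad F(i,x,z;q')\le F(i,x,z;q)+\gamma\delta.\tag{2}$$
Conditioning on the outcome of the first child gives
$$F(i,x,z;p)\le\max\Big\{\max_a E[R+F(i,x',z';p)],\ \max_j F(j,x_j,z;f_j)\Big\},\tag{3}$$
where $f_j(o,z')=F(i,e(x,j,o),z';p)$. Here and below, coordinates for results that cannot occur from a cell are held at zero.

Fix a positive integer $m$. The *grid prices* of $M_i$ are the prices whose coordinates are multiples of $1/m$ in $[0,\ell_i]$. We round any price in this box by
$$[q]_U=\lfloor mq+U\rfloor/m,$$
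using one uniform $U\in[0,1)$ for all coordinates. The result is a grid price with mean $q$.

A child that is told $[q]_U$ will steer toward the outcomes that were rounded up. The next lemma shows that it can do so only by changing $z$.

**Lemma 1.** *Fix a subtask $j$, a start $(x,z)$ and $b\ge0$. Suppose that each grid price $p$ has a policy $\pi_p$ with $E[R+p(o,z')+b\chi]\ge g(p)$. Let $q$ have coordinates in $[0,\ell_j]$. Then drawing $U$ and running $\pi_{[q]_U}$ gives*
$$E[R+q(o,z')+(b+1/m)\chi]\ \ge\ E_U\,g([q]_U).$$

**Proof:** Let $\xi=[q]_U-q$, with $\xi=0$ on an abort. All values of $\xi$ lie in the interval $((U-1)/m,\,U/m]$, which has length $1/m$.

Given $U$, compare the actual law of the outcome with the law that draws $o$ from $\nu$ and leaves $z$ unchanged. Both dominate the measure $\Pr(\text{outcome}=\cdot\,,\ \chi=0\mid U)$. Their total variation distance is therefore at most $\Pr(\chi\ge1\mid U)$, and
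$$E[\xi(o,z')\mid U]\le\sum_o\nu(o)\,\xi(o,z)+E[\chi\mid U]/m.$$
The sum has mean zero, since $\nu$ does not depend on $U$. Thus $E[\xi(o,z')]\le E[\chi]/m$. Now average the hypothesis over $p=[q]_U$ and substitute $p=q+\xi$. ∎

We can now give the decomposition. In MAXQ the completion value is added to the child's value. Here it is handed to the child as a price. For each grid price $p$ of $M_i$, each cell stores a vector $C(i,x,j;p)$. Each leaf stores an expected reward $V(a,x,z)$. From these tables we compute
$$\begin{aligned}
Q(i,x,z,a;p)&=V(a,x,z)+C(i,x,a;p)(z)&&\text{for primitive }a,\\
Q(i,x,z,j;p)&=E_U\,V\big(j,x_j,z;[C(i,x,j;p)]_U\big)&&\text{for composite }j,\\
V(i,x,z;p)&=\min\{\ell_i+1,\ \max_jQ(i,x,z,j;p)\}.
\end{aligned}$$
At a terminal state $V=p(o,z)$, and after an abort $V=0$. The expectation over $U$ has at most $k|Z|+1$ terms. The tables should satisfy
$$C(i,x,a;p)(z)=E[V(i,x',z';p)],\qquad C(i,x,j;p)(o,z')=V(i,e(x,j,o),z';p).\tag{4}$$
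The duration of child $j$ does not occur in (4). Both right-hand sides depend on $x$ only through its cell, so the abstraction is preserved.

The learning algorithm, *Priced MAXQ-Q*, starts with all entries zero and moves entries toward targets with step sizes $\alpha_t\in[0,1]$.

- After a primitive step, $V(a,x,z)$ moves toward the observed reward. For every $p$, the entry $C(i,x,a;p)(z)$ moves toward $V(i,x',z';p)$.
- After a composite child returns $o$ and leaves the parent in $x'$, the entry $C(i,x,j;p)(o,z')$ moves toward $V(i,x',z';p)$, for every $p$ and $z'$.

Entries of $C(i,\cdot)$ stay in $[0,\ell_i+1]$, which lies inside the price box of every composite child. The *greedy policy* chooses a child that maximizes $Q$. It passes a composite child the price $[C(i,x,j;p)]_U$ with a fresh $U$, and it starts the root with price $[u]_U$.

**Theorem 1 (Convergence with a Slow Variable).** *Let $z$ be $L$-slow. Suppose that every entry not held at zero is updated infinitely often, with predetermined step sizes satisfying $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. Then with probability 1, Priced MAXQ-Q converges to the unique solution of (4), and the suboptimality of its greedy policy has limit superior at most $dL/m$. The tables have at most $Kk|Z|\,(dm+1)^{k|Z|}$ entries.*

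**Proof:** The count is immediate, and the leaf entries converge because they are stochastic averages. Each of the remaining claims is proved by induction upward through the DAG.

*The solution exists and is unique.* We prove at the same time that its $V$ satisfies (2) at grid prices. Suppose this holds for a child $j$, and let $q'\le q+\delta$ lie in its price box. Let $U'$ be the fractional part of $U+m\delta$. Then
$$[q']_U\le[q]_{U'}+\lfloor U+m\delta\rfloor/m.$$
Here $U'$ is uniform and the last term has mean $\delta$. Hence $q\mapsto E_UV(j,x_j,z;[q]_U)$ satisfies (2) on the whole box.

Fix $i$ and $p$, hold the descendants at their solutions, and let $\mathcal T$ be the map on $C(i,\cdot\,;p)$ defined by (4). Use the max norm with the entries of primitive children multiplied by $\gamma^{-1/2}$. A change of norm 1 in $C$ changes each $Q$, and so each $V$, by at most $\sqrt\gamma$. It therefore changes composite entries of $\mathcal TC$ by at most $\sqrt\gamma$ and primitive entries by at most $\gamma\sqrt\gamma$. So $\mathcal T$ is a contraction.

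Now let $p'\le p+\delta$, with tables $C'$ and $C$. Suppose that $C'\le C+\delta$ on composite entries and $C'\le C+\gamma\delta$ on primitive ones. Then $V'\le V+\gamma\delta$ at nonterminal states and $V'\le V+\delta$ everywhere, so one application of (4) preserves the supposition. Iterating from zero proves (2) for $M_i$.

*The algorithm converges.* Like [1], we use Proposition 4.5 of Bertsekas and Tsitsiklis [17]. With step sizes as above, it gives almost sure convergence of an asynchronous iteration whose target is the sum of three terms: a weighted max norm contraction, conditionally mean-zero noise of bounded variance, and an error that tends to zero almost surely. Here the contraction is $\mathcal T$. The noise comes from sampling $(x',z')$ and is bounded. The error comes from using the descendants' current values in place of their limits, and it vanishes by induction.

*The solution satisfies $V\ge F$.* Fix $i$ and $p$, and let $\delta$ be the larger of zero and the maximum of $F-V$ over $(x,z)$. For a composite child, write $C=C(i,x,j;p)$, so that $f_j\le C+\delta$. By (2), convexity and induction,
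$$F(j,x_j,z;f_j)\le F(j,x_j,z;C)+\gamma\delta\le E_UF(j,x_j,z;[C]_U)+\gamma\delta\le Q(i,x,z,j;p)+\gamma\delta.$$
The primitive terms of (3) are also at most $Q+\gamma\delta$, and $F\le\ell_i+1$. Thus $\delta\le\gamma\delta$, and $\delta=0$.

*The greedy policy nearly attains $V$.* Freeze the current tables. Let $\theta$ be their largest error in (4) or at a leaf, and put $b_i=(d-\ell_i)/m$. We claim that the greedy execution of $M_i$ satisfies
$$E[R+p(o,z')+b_i\chi]\ge V(i,x,z;p)-O(\theta),\tag{5}$$
with a constant depending only on $\gamma$ and $d$. For this it is enough that each call to a child satisfies
$$E[R+V(i,x',z';p)+b_i\chi]\ge Q(i,x,z,j;p)-O(\theta),\tag{6}$$
where $R$ and $\chi$ now refer to that call. Indeed, the greedy child has $Q\ge V$, and the expected number of calls is at most $1/(1-\gamma)$, so (6) telescopes to (5).

For a primitive child, (6) follows from the definition of $\theta$. For a composite child, apply Lemma 1 with the child's inequality (5) and $q=C(i,x,j;p)$. Then use $b_j+1/m\le b_i$ and the fact that $q$ is within $\theta$ of the parent's next value.

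Finally, apply Lemma 1 to the root with $q=u$. The greedy policy earns at least
$$E_UV(0,x,z;[u]_U)-dL/m-O(\theta).$$
In the limit $\theta$ vanishes, and the first term is at least $F(0,x,z;u)$ because $V\ge F$ and $F$ is convex. ∎

Unlike the convergence theorem of [1], this result does not need the exploration policy to be abstract, to become greedy, or to break ties in a fixed order.

Exponential discounting is the simplest case. Take $|Z|=1$, abort with probability $1-\gamma$ at each step, and pay $(1-\gamma)r$. Then $L=1$, and $m=\lceil d/\varepsilon\rceil$ gives an $\varepsilon$-optimal policy with $Kk(dm+1)^k$ entries. For width one this is $O(Kd^2/\varepsilon)$, however close $\gamma$ is to 1.

A true clock is not slow, since it changes at every step. We replace it by a *rough clock* $\hat Y$. At step $t$, the agent rounds $c_t$ to an adjacent multiple of $1/L$, randomly and without bias, and adds the result to $\hat Y_t$. This clock ticks at most $L$ times on its way to 1. Let $\hat J$ be the payoff (1) computed with $\hat Y$ in place of $Y$. For the purpose of comparing them, execution continues after either clock passes 1.

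**Lemma 2.** *Every policy, even one that watches both clocks, satisfies $|E[J]-E[\hat J]|\le2\sqrt{2/L}$.*

**Proof:** The difference $D_t=\hat Y_t-Y_t$ is a martingale whose increments have conditional variance at most $c_t/L$. For $y\in[0,1]$, let $\tau(y)$ be the first time at which either clock is at least $y$ or the root has terminated. This stopping time is bounded and $Y_{\tau(y)}\le2$. Hence $E|D_{\tau(y)}|\le\sqrt{2/L}$.

After $\tau(1)$, either the episode is over, or one capped clock stands at 1 and the other can only approach it. So the two utility terms differ by at most $|D_{\tau(1)}|$.

Almost everywhere, $w$ is an average of indicators of intervals $[0,y)$. For the sums in (1) it therefore suffices to treat $W=\min(\cdot,y)$. Put $\tau=\tau(y)$ and $\Delta_t=W(\hat Y_t)-W(Y_t)$. The sums differ by $\sum_tr_t(\Delta_{t+1}-\Delta_t)$.

Before $\tau$ we have $\Delta_t=D_t$. The value $\Delta_\tau$ lies between 0 and $D_\tau$, and afterwards $\Delta_t$ moves monotonically toward 0. So the difference equals $\sum_{t<\tau}r_t(D_{t+1}-D_t)$ plus a term of size at most
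$$|D_\tau-\Delta_\tau|+|\Delta_\tau|=|D_\tau|.$$
The sum has mean zero, because $r_t$ is fixed before $c_t$ is rounded. ∎

**Theorem 2 (Safe Abstraction of Time).** *Consider a funnel hierarchy of width $k$, any budget objective, and $0<\varepsilon<1$. Priced MAXQ-Q with a suitable rough clock uses $K(2d/\varepsilon)^{O(k/\varepsilon^2)}$ entries. Under the update conditions of Theorem 1, it converges with probability 1, and the suboptimality of its greedy policy has limit superior at most $\varepsilon$.*

**Proof:** Take
$$L=\lceil128/\varepsilon^2\rceil,\qquad m=\lceil8dL/\varepsilon\rceil,\qquad 1-\gamma=\varepsilon c_{\min}/16.$$
Define a *surrogate problem* with $z=\hat Y\in\{0,1/L,\dots,1-1/L\}$. A step pays $\frac12r_t[W(\hat Y_{t+1})-W(\hat Y_t)]$. When $\hat Y$ reaches or passes 1, the step also pays $\frac12u(1)$ and aborts. The root's final payment is $\frac12u(\hat Y)$. In addition, every step aborts independently with probability $1-\gamma$. After a surrogate abort, the real execution continues arbitrarily.

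The surrogate has $R\le1$ and $\chi\le L$. A policy that reads the rough clock is a randomized policy of the original hierarchy, so the funnel property gives the rest of Condition 6. Theorem 1 applies with $|Z|=L$ and gives the stated size.

Without the independent aborts, the surrogate payoff is $\hat J/2$. The rough clock reaches 1 within $2/c_{\min}$ steps in expectation, so such an abort has probability at most $\varepsilon/8$. These aborts never raise $E[\hat J]$, and they lower it by at most $\varepsilon/4$. The grid costs $2dL/m\le\varepsilon/4$. Lemma 2, applied to our policy and to its competitor, costs $4\sqrt{2/L}\le\varepsilon/2$. ∎

The agent simulates the rough clock itself, so one real transition can update the entries for all prices and all clock readings. It needs only to try every cell, and to see each of its possible results, infinitely often.

## 4 Complexity Results

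We now suppose that the sets $X_i$ are listed explicitly. In this section $K$ bounds both the number of listed states and the number of triples $(i,x,j)$. Let $B$ be the length of the input in bits. We assume that $W$ and $u$ can be evaluated to any precision in polynomial time. The horizon and the number of calling contexts may both be exponential in $B$.

**Theorem 3 (Planning and Exploration).**

*(a) For a funnel hierarchy of width $k$ and a budget objective, an $\varepsilon$-optimal policy, and its value to within $\varepsilon$, can be computed in time $\mathrm{poly}(B)\,(2d/\varepsilon)^{O(k/\varepsilon^2)}$. For exponential discounting the time is $\mathrm{poly}(B)\,(2d/\varepsilon)^{O(k)}$.*

*(b) Let $k=1$, and suppose that everything except $P$ is known. With probability at least $0.9$, an $\varepsilon$-optimal policy can be learned from*
$$O\!\left(\frac{K^2}{\varepsilon^3}\log^2\frac{2K}{\varepsilon c_{\min}}\right)$$
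*episodes. Each episode begins at the start state, consumes at most three budgets in expectation, and needs one computation of the size given in (a).*

**Proof:** (a) By Section 3, it suffices to solve a problem satisfying Condition 6, with $L\ge1$ and $m\ge dL$, to within $dL/m$ plus a negligible error.

Work upward through the DAG. For each $i$ and grid price $p$, form an ordinary MDP on the pairs $(x,z)$. Its actions are the executable primitives and the pairs $(j,q)$, where $j$ is an executable subtask and $q$ is one of its grid prices. Such a pair runs the previously computed policy $\pi_{j,q}$. An action earns $R+b_i\chi$, and terminal states earn $p$. Linear programming finds an optimal stationary policy $\pi_{i,p}$. Linear equations then give its *model*: the values of $E[R]$ and $E[\chi]$ and the law of its outcome from each state. This is all that its parents need.

We claim that the optimal value of this MDP is at least $F(i,x,z;p)$. Consider the policy that chooses the maximizing child in (3) and, if that child is composite, the price $[f_j]_U$. By induction, Lemma 1 and convexity, each call satisfies
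$$E[R+b_i\chi+F(i,x',z';p)]\ge F(i,x,z;p).$$
Summing over calls proves the claim. Lemma 1 at the root now gives a policy that loses at most $dL/m$, and the computed models give its value.

To keep the numbers short, round each model down to a fixed number of bits. Every action continues with probability at most $\gamma$, and all true values are $O(d+L)$. For a stationary policy, the exact and perturbed values obey
$$\hat v-v=(I-\hat P)^{-1}\big((\hat r-r)+(\hat P-P)v\big).$$
So an error $\theta$ in the children's models, measured in $\ell_1$ for laws, changes the value and model of any such policy by $O(\theta(d+L)/(1-\gamma))$. A shortfall $\theta$ in the induction hypothesis becomes at most $\theta/(1-\gamma)$. Errors therefore grow by a factor $O((d+L)/(1-\gamma))$ per level, and polynomially many bits suffice.

(b) We obtain error $O(\varepsilon)$ in the surrogate problem, which is enough after rescaling $\varepsilon$. For each primitive triple $\kappa=(i,x,a)$, let $n_\kappa$ be the number of samples and $\hat P_\kappa$ the empirical law, chosen arbitrarily if $n_\kappa=0$. An empirical law of $n$ samples on $K$ points satisfies $\Pr(\mathrm{KL}(\hat P\|P)>\beta/n)\le(n+1)^Ke^{-\beta}$ [18, Theorem 11.2.1]. Put
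$$\beta(n)=\lceil(K+2)\ln(n+1)+\ln(20K)\rceil.$$
With probability at least $0.95$, we have $\mathrm{KL}(\hat P_\kappa\|P_\kappa)\le\beta(n_\kappa)/n_\kappa$ for all sampled $\kappa$ at all times.

Before each episode, define a *flag problem* on the surrogate dynamics. A visit to $\kappa$ first raises a flag with probability
$$\phi_\kappa=\min\{1,\ \beta(n_\kappa)/(\varepsilon^2n_\kappa)\},$$
which is 1 if $n_\kappa=0$. A flag pays 1 and aborts, and there is no other reward. Since $k=1$, Condition 6 holds under both $\hat P$ and $P$.

Suppose that the confidence bounds hold. For any policy, the chain rule bounds the divergence between its trajectory laws under $\hat P$ and $P$ by
$$\varepsilon^2\,\hat E\sum_t\phi_{\kappa_t}=\varepsilon^2\,\widehat{\Pr}(\text{flag})\le\varepsilon^2.$$
By Pinsker's inequality, the two laws are within $\varepsilon$ in total variation.

Use (a) under $\hat P$ to find a policy, together with a lower bound $v$ on its flag probability that is within $\varepsilon$ of the optimum. If $v>2\varepsilon$, run the policy for one surrogate episode, executing the flagged action too so that every visit gives a sample. It raises a flag with probability greater than $\varepsilon$.

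If $v\le2\varepsilon$, stop exploring. Every policy now has flag probability at most $3\varepsilon$ under $\hat P$ and $4\varepsilon$ under $P$. With the flags removed, its two trajectory laws are within $5\varepsilon$. Planning for the real objective under $\hat P$ therefore loses $O(\varepsilon)$.

It remains to count the flags in the first $M$ episodes. Fix $\kappa$. At most one flag is raised there in episodes that begin with $n_\kappa=0$. Now consider the episodes that begin with $2^l\le n_\kappa<2^{l+1}$. Outside the last such episode, all their flags at $\kappa$ come from their first $2^l$ visits to it. Given that this range is reached, it contributes at most $\beta(2^{l+1})/\varepsilon^2+1$ flags in expectation.

An episode consumes at most three budgets in expectation, so the range is reached with probability at most $3M/(c_{\min}2^l)$. Summing over $l$ and $\kappa$ bounds the expected number of flags by $O(K^2\varepsilon^{-2}\log^2(3M/c_{\min}))$. This expectation is at least $\varepsilon M$ times the probability that all $M$ episodes are run with valid confidence bounds. For the stated $M$, that probability is at most $0.05$. ∎

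Can the overhead be made polynomial for other discount curves? Say that a policy *uses $\Lambda$ labels* if all that a subtask knows of its calling context, apart from its own abstract state and the exact time, is one of $\Lambda$ labels passed by its parent. The policies of Section 3 have this form. Their label is a price and a reading of the rough clock.

**Theorem 4 (Only Exponential Discounting Is Cheap).** *Let $w$ be a discount curve that is not almost everywhere of the form $\beta e^{-\lambda y}$. The following hold even for funnel hierarchies of width one.*

*(a) For every small $\varepsilon$, there is a hierarchy, with size and time scale $H$ polynomial in $1/\varepsilon$, in which every $\varepsilon$-optimal policy uses $2^{\Omega(\varepsilon^{-1/4})}$ labels.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the optimal value cannot be approximated within $\varepsilon$ in time polynomial in $B$, $H$ and $1/\varepsilon$.*

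*For the finite horizon, the bound in (a) improves to $2^{\Omega(1/\varepsilon)}$, and the Exponential Time Hypothesis rules out time $\mathrm{poly}(B)\,2^{O(\varepsilon^{-\alpha})}$ for every $\alpha<1$.*

**Proof:** We build a hierarchy that can meet an exact appointment only if its deepest subtask names a true literal. We then show that every non-exponential curve can reward punctuality.

*The hierarchy.* Take a CNF formula in variables $v_1,\dots,v_n$. Give the $2n$ literals the distinct lengths $2n+1,\dots,4n$. No sum of two or more lengths is itself a length. Fix a unit of $s$ steps. Every step has reward $1/2$ unless stated otherwise.

- For $1\le i\le n$, subtask $M_i$ spends one step setting $v_i$ and then calls $M_{i+1}$. Afterwards it chooses to wait either $1$ or $1+sa_i$ steps, where $a_i$ is the length of the true literal of $v_i$.
- Subtask $M_{n+1}$ spends one step drawing a uniformly random clause. It picks a literal of that clause, of length $a$ say, and waits $1+s(4n-a)$ steps.
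- The root waits for a fixed time and calls $M_1$. It then runs a fixed finite sequence of rewards, the *tail*, followed by reward $1/2$ forever.

Each subtask has one state variable, which holds its position and its literal or clause. Its last step sets that variable to "done". Thus every subtask has one start state and one result, and the variables of its ancestors are irrelevant to it.

The call to $M_1$ lasts $2n+2+4ns+s\sigma$ steps, where $\sigma$ is the sum of the chosen $a_i$ minus $a$. We have $|\sigma|\le4n^2$. The agent can arrange $\sigma=0$ if and only if the literal picked is true. We will choose the tail so that every $\sigma\ne0$ pays at least some amount $\Gamma$ less than $\sigma=0$.

*The finite horizon.* Take $s=1$, $H=6n+3$, no initial wait, and the tail $(1,0)$. If $\sigma=0$, the horizon falls between the two tail steps. Otherwise it includes both or neither. So $\Gamma=1/(2H)$.

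*A general curve.* There is a rational $t_0>0$ such that $w$ is neither exponential nor zero on $(t_0,\infty)$. Otherwise the expressions on these intervals would agree, and $w$ would be exponential. For smooth $\rho$ with compact support in $(0,\infty)$, define the smooth function
$$g(t)=\int w(t+y)\,\rho(y)\,dy.$$
The functionals $\rho\mapsto g'(t_0)$ and $\rho\mapsto g''(t_0)$ are the distributional derivatives $w'$ and $w''$ on $(t_0,\infty)$.

If the second vanished whenever the first did, then $w''=-\lambda w'$ there for some constant $\lambda$. The solutions are the affine functions when $\lambda=0$, and a constant plus $\beta e^{-\lambda y}$ otherwise. The only integrable ones are exponential or zero, which is a contradiction.

Hence some $\rho$ has $g'(t_0)=0$ and $g''(t_0)\ne0$. After multiplying $\rho$ by a suitable constant, we have $|\rho|\le1/2$ and
$$g(t)\le g(t_0)-\mu(t-t_0)^2\qquad\text{for }|t-t_0|\le\eta,$$
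with constants $\mu>0$ and $0<\eta<t_0/2$.

Choose an integer $A_1\ge4/\eta$ such that $A_1t_0$ is an integer. Put $s=A_2n^2$ and $H=A_1A_2n^4$, for an integer $A_2$ to be fixed shortly. Since $2n+2+4ns\le t_0H$, the initial wait can be set so that the tail begins at time $t_0+\sigma/(A_1n^2)$, measured in units of $H$ steps. This is always within $\eta$ of $t_0$.

Let the tail rewards be rationals in $[0,1]$ within $1/H$ of $1/2+\rho(t/H)$, for $t=0,1,\dots$ up to the end of the support. The payoff is then
$$\tfrac12\int_0^\infty w+g\big(t_0+\sigma/(A_1n^2)\big)+O(1/H).$$
For a large enough constant $A_2$, we obtain $\Gamma=\mu/(2A_1^2n^4)$.

*Part (a).* Let each $v_i$ be set by a fair coin, and take the $n$ clauses $v_i\vee\neg v_i$. The optimal policy always achieves $\sigma=0$. A $\Gamma/4$-optimal policy must therefore pick the true literal with probability at least $3/4$.

Subtask $M_{n+1}$ always starts in the same state at the same time, so its label is its only information about the variables. Let $h$ be the binary entropy function. Fano's inequality and the concavity of $h$ give
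$$n-\log_2\Lambda\ \le\ \sum_i\mathrm{Ent}(v_i\mid\text{label})\ \le\ n\,h(1/4).$$
Hence $\Lambda\ge2^{n/6}$. Taking the largest $n$ with $\Gamma/4\ge\varepsilon$ proves both label bounds.

*Part (b).* Let the agent choose each $v_i$, and take a 3-CNF formula with $M$ clauses. If it is satisfiable, the optimal value equals the payoff $J_0$ for $\sigma=0$. Otherwise the optimal value is at most $J_0-\Gamma/M$. The tail and a rational approximation of $J_0$ depend only on $n$, so they can be supplied as advice. An algorithm of the kind described would therefore put 3SAT in P/poly.

For the finite horizon no advice is needed. Dinur's PCP theorem [19] converts a 3SAT instance of size $S$ into one of size $S\,\mathrm{polylog}\,S$. The new formula is satisfiable if the old one is, and otherwise every assignment violates a constant fraction of its clauses. An accuracy of $\varepsilon=1/(S\,\mathrm{polylog}\,S)$ then decides satisfiability. The stated running time would be $2^{o(S)}$, contrary to the Exponential Time Hypothesis [20]. ∎

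## 5 Conclusion

Funnel abstraction survives when time matters. A subtask needs to know only a rounded price and a rough clock, and the precision required of each is independent of the horizon. Exponential discounting, the case in which the abstraction was first seen to fail, is the only form of discounting for which the repair has polynomial cost.

The general overhead is too large for direct use, and Theorem 4 shows that an exponential dependence on a power of $1/\varepsilon$ is unavoidable in the worst case. For a finite horizon and width one, the best exponent lies between $1/\varepsilon$ and $\varepsilon^{-2}\log(2d/\varepsilon)$, up to constant factors. It remains open to close this gap, and to maximize the chance of meeting a deadline without allowing any slack.
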